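# Relative entropy and waiting times for hidden Markov chains: a dichotomy for the sampling error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratios of waiting times, computed from records sampled with time step $\delta$, estimate a relative entropy rate. For finite continuous-time Markov chains the error caused by sampling is $O(\delta)$. We ask how large it is when only a function of the chain is recorded. For two irreducible finite chains with the same allowed jumps, observed through the same function, there are exactly two possibilities. Either the error is $O(\delta^\alpha)$ for some $\alpha>0$, or it is asymptotic to $\kappa/\log(1/\delta)$ with $\kappa>0$. The first case occurs if and only if the continuous-time log-likelihood ratio is asymptotically normal. The constant $\kappa$ is the value of a switching problem for Brownian motion. The same problem gives the limit law of the estimator for patterns of duration of order $\log^2(1/\delta)$. For entropy production, the logarithmic case occurs on an open set of rates of a twelve-state chain.

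## 1 Introduction

For sufficiently mixing sources on a finite alphabet, the waiting time for a long pattern is roughly the inverse of its probability [8, 16]. Chazottes, Giardinà and Redig [5] used this to measure relative entropy in continuous time. They sample two finite Markov chains with step $\delta$ and compare the times each needs to reproduce a trajectory of the first. The logarithm of the ratio grows at a rate $s^\delta=s+O(\delta)$, where $s$ is the relative entropy per unit time. When the second chain is the time reversal of the first, $s$ is the entropy production.

The method uses no model, so it is most attractive when the recorded signal is not Markovian. The basic example is a device that cannot distinguish all the states of a chain. How small must its time step be?

We answer this for any two irreducible finite chains with the same allowed jumps, observed through the same function. The error $s-s^\delta$ is either bounded by a power of $\delta$ or asymptotic to $\kappa/\log(1/\delta)$ with $\kappa>0$. The slow case occurs precisely when the unsampled log-likelihood ratio has non-Gaussian fluctuations, and it needs no tuning of the rates. In an example whose rates are all $1$ or $2$, the leading error term falls to one percent of the observed entropy production only at $\delta\approx10^{-41}$.

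Finite time resolution in the estimation of entropy production is studied in [3, 6, 12]. To our knowledge the logarithmic error has not been noticed. The closest mathematical results concern Lyapunov exponents of $2\times2$ random matrices. A $1/\log$ singularity is proved for the random field Ising chain with centered field in [7, 13], and for other balanced products in [9]. Log-Hölder upper bounds for Markov $GL(2)$ cocycles are given in [19]. For the Ising matrices, [7, 13] go beyond the leading order, which we do not. Here the matrices have any size, are dependent, and have an arbitrary pattern of zeros. The competing states and the cost of moving between them have to be extracted from that pattern.

We use three ideas from elsewhere. The first is the description of the Ising chain by switches at extrema of a Brownian path [11]. The second is the splitting of the preimages of a symbolic sequence into transition classes [1, 2]. The third is martingale approximation for products of positive matrices [15]. Examples of non-Gaussian fluctuations of entropy production, in discrete time, were found in [4].

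Section 2 explains informally why the obvious error estimate is wrong. Section 3 states and proves the law of large numbers with its error term, and the limit theorem for the fluctuations. Section 4 treats the example.

## 2 Naive approach

This section is only motivation. Put $\Gamma=\log(1/\delta)$.

Sampling rounds the jump times, and it misreads pairs of jumps less than $\delta$ apart. Such pairs occur at rate $O(\delta)$, and each changes a log-likelihood by $O(\Gamma)$. One therefore expects $s-s^\delta=O(\delta\Gamma)$.

This reasoning forgets the jumps that did not occur but can no longer be excluded. Suppose that the complete signal has two hidden explanations, and that no allowed trajectory passes from one to the other. Its likelihood is then essentially the larger of their two likelihoods. After sampling, a trajectory can change explanation by making extra jumps between two readings. This costs a power of $\delta$, so a loss of order $\Gamma$ in log-likelihood.

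If the two explanations are equally good on average, the difference of their log-likelihoods behaves like a centered random walk. Switching then gains an amount of order $\Gamma$ in a time of order $\Gamma^2$, which is a gain of order $1/\Gamma$ per unit time. We will see that the true law never profits in this way, while the reference law can. The gain therefore survives in the ratio of waiting times.

## 3 Main results: waiting times and the time step

### 3.1 Relative entropy: comparing two hidden Markov chains

The following assumptions hold throughout. The generators $L$ and $\tilde L$ on the finite set $A$ are irreducible, with stationary laws $\mu$ and $\tilde\mu$, and
$$L(x,y)>0\iff\tilde L(x,y)>0\qquad(x\ne y).$$
The chains $X,X',Y$ are independent and stationary, with generators $L,L,\tilde L$. For a nonconstant map $\pi$ on $A$, whose values we call letters, we observe
$$\xi_t=\pi(X_t),\qquad \xi'_t=\pi(X'_t),\qquad\eta_t=\pi(Y_t).$$
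Let $\mathbb P^{[0,t]}$ and $\tilde{\mathbb P}^{[0,t]}$ be the laws of $\xi$ and $\eta$ on $[0,t]$. They are equivalent. For $0<\delta\le1$ set
$$W_n^\delta(\xi|\eta)=\inf\{k\ge1:\eta_{(k+i)\delta}=\xi_{i\delta}\text{ for }0\le i\le n\},$$
$$Q_n^\delta=\log\frac{W_n^\delta(\xi|\eta)}{W_n^\delta(\xi|\xi')},\qquad \Lambda_t=\log\frac{d\mathbb P^{[0,t]}}{d\tilde{\mathbb P}^{[0,t]}}(\xi).$$

A *switching cost* on a finite set $J$ is a function $d:J\times J\to\{0,1,2,\dots\}$ that vanishes exactly on the diagonal and satisfies the triangle inequality. It need not be symmetric. For $f:[0,T]\to\mathbb R^J$ and $a>0$, define
$$\Psi_T(a,f)=\sup\Big\{\sum_{l=1}^q\big(f_{j_l}(t_l)-f_{j_l}(t_{l-1})\big)-a\sum_{l=1}^{q-1}d(j_l,j_{l+1})\Big\}.$$
The supremum is over $q\ge1$, times $0=t_0\le\dots\le t_q=T$ and indices $j_l\in J$. We also put $\Psi_T(\infty,f)=\max_j(f_j(T)-f_j(0))$.

### 3.2 Law of large numbers

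**Theorem 1.** *Under the assumptions of Section 3.1, there are finite constants $s^\delta\le s$ such that, almost surely,*
$$\lim_{t\to\infty}\frac{\Lambda_t}{t}=s,\qquad\lim_{n\to\infty}\frac{Q_n^\delta}{n\delta}=s^\delta .$$
*There are a finite set $J$, a switching cost $d$ on $J$, and a centered Brownian motion $B$ in $\mathbb R^J$, possibly with singular covariance, such that*
$$\lim_{\delta\to0}\,(s-s^\delta)\log\frac1\delta=\kappa:=\lim_{T\to\infty}\frac{\mathbb E\Psi_T(1,B)}T<\infty. \tag{3.1}$$
*Moreover:*

1. *If all coordinates of $B$ coincide, then $s-s^\delta=O(\delta^\alpha)$ for some $\alpha>0$.*
2. *Otherwise $\kappa>0$.*

*If $J=\{i,j\}$ has two elements, then*
$$\kappa=\frac{\operatorname{Var}(B_i(1)-B_j(1))}{2\,(d(i,j)+d(j,i))}. \tag{3.2}$$

The objects $d$, $J$ and $B$ are constructed in (3.4) and (3.10). We first reduce waiting times to matrix products, then decompose these products, and then measure the effect of sampling.

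The constants $c,C>0$ depend only on $L,\tilde L,\pi$ and may change from line to line. Unless we say otherwise, a statement about $L$ also holds for $\tilde L$. The corresponding objects carry a tilde and are evaluated along the same path $\xi$.

#### Waiting times and likelihoods

The first lemma is a standard blocking estimate, written so as to be uniform in $\delta$.

**Lemma 1.** *Fix a pattern of $n+1$ letters. Let $p$ be its probability and $W$ its waiting time in the sampled process $\eta$ (or $\xi'$). Suppose that distinct occurrences must start at least $k$ steps apart, where $1\le k\le n$. Then for $x>0$,*
$$\Pr(Wp\le x)\le x,\qquad \Pr(Wp>x)\le\exp\Big(1-\frac{ckx}{n+1/\delta}\Big).$$

*Proof.* The first inequality is a union bound. For the second, cut time into blocks of $b=2n+\lceil1/\delta\rceil$ steps. Given the past at the start of a block, the law of $Y$ after $\lceil1/\delta\rceil$ steps dominates $c\tilde\mu$. Occurrences at the next $k$ starting positions are disjoint events, and they end within the block. Thus each block contains an occurrence with conditional probability at least $ckp$, and $\Pr(W>qb)\le e^{-ckpq}$. Take $q=\lfloor x/(pb)\rfloor$ and use $kp\le1$. ∎

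Let $A_b=\pi^{-1}(b)$, let $D_b$ be the diagonal projection on $A_b$, and put $L_{bb'}=D_bLD_{b'}$. Suppose that on $[r,t]$ the path $\xi$ takes the successive values $b_0,\dots,b_k$, for durations $t_0,\dots,t_k>0$. We call $u=b_0\cdots b_k$ its *word*, and set
$$M(r,t)=D_{b_0}e^{t_0L_{b_0b_0}}L_{b_0b_1}e^{t_1L_{b_1b_1}}\cdots L_{b_{k-1}b_k}e^{t_kL_{b_kb_k}},$$
$$\ell(r,t)=t-r+\sum_{i=0}^k\big(1+\log^+(1/t_i)\big).$$

A *grid* is a translate of $\delta\mathbb Z$, and is $\delta\mathbb Z$ itself unless specified. Write $t'$ for the last grid point not after $t$. The sampled analogue of $M$ is the ordered product over grid points
$$M^\delta(r,t)=D_{\xi_{r'}}\prod_{r'\le v<t'}\Big(\delta^{-\mathbf 1\{\xi_v\ne\xi_{v+\delta}\}}e^{\delta L}D_{\xi_{v+\delta}}\Big).$$
Both families are nonnegative and multiply over adjacent intervals. Let $\|\cdot\|$ be the sum of the entries, which is submultiplicative.

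The density of $\xi$ on $[0,t]$ is $\mu M(0,t)\mathbf 1$. Let $\Lambda_n^\delta$ be the log-likelihood ratio of $(\xi_0,\dots,\xi_{n\delta})$. The normalizing powers of $\delta$ cancel in it, so
$$\Lambda_t=\log\frac{\|M(0,t)\|}{\|\tilde M(0,t)\|}+O(1),\qquad \Lambda^\delta_n=\log\frac{\|M^\delta(0,n\delta)\|}{\|\tilde M^\delta(0,n\delta)\|}+O(1). \tag{3.3}$$

Let $\operatorname{dist}(x,y)$ be the least number of allowed jumps from $x$ to $y$. A *route* is any sequence of states $x_0,\dots,x_q$, $q\ge0$, with $x_{l-1}\ne x_l$. Its word is $\pi(x_0)\cdots\pi(x_q)$ with consecutive repetitions deleted. Its cost is $\sum_l(\operatorname{dist}(x_{l-1},x_l)-1)$, so the routes of cost zero are the allowed paths.

Write $\operatorname{cost}_u(x,y)$ for the least cost of a route from $x$ to $y$ with word $u$. When $u$ ends with the first letter of $v$, we write $uv$ for the concatenation in which this letter appears once. Then
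$$\operatorname{cost}_{uv}(x,y)=\min_z\big(\operatorname{cost}_u(x,z)+\operatorname{cost}_v(z,y)\big).$$

**Lemma 2.** *Let $\delta$ be small and fix any grid. Abbreviate $M=M(r,t)$, $M^\delta=M^\delta(r,t)$ and $\ell=\ell(r,t)$. Let $u$ be the word on $[r,t]$, and let $x\in A_{\xi_r}$, $y\in A_{\xi_t}$.*

*(a) If $\xi$ jumps $k$ times in $(r-\delta,t]$, then $\|M\|\le C^{k+1}$ and $\delta^{Ck}e^{-C(t-r+1)}\le\|M^\delta\|\le C^{k+1}$.*

*(b) $M_{xy}>0$ if and only if $\operatorname{cost}_u(x,y)=0$, and then $|\log M_{xy}|\le C\ell$.*

*(c) If $\xi$ is constant on $[r-\delta,r]$ and $\ell\le\Gamma/2$, then*
$$\big|\log M^\delta_{xy}+\Gamma\operatorname{cost}_u(x,y)\big|\le C\ell,\qquad|M^\delta_{xy}-M_{xy}|\le\delta e^{C\ell}.$$

*Proof.* The diagonal entries of $e^{\delta L}$ lie in $[e^{-C\delta},1]$. An off-diagonal entry $(z,z')$ lies between two constant multiples of $\delta^{\operatorname{dist}(z,z')}$.

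(a) Factors with no change of letter are substochastic, and the other factors are bounded. For the lower bound, keep only one state in each fibre $A_b$.

(b) For $z,z'\in A_b$, the entry $e^{vL_{bb}}(z,z')$ is positive exactly when an allowed path joins $z$ to $z'$ inside $A_b$. It is then at least $ce^{-Cv}\min(1,v)^{|A|}$. Multiply these bounds and use (a).

(c) All $t_i$ are at least $\delta^{1/2}$, so the sampled path also has word $u$. Expand $M^\delta_{xy}$ over routes with word $u$ and over the grid steps at which they move. The $k$ changes of letter occur at prescribed steps. A further $q$ moves can be placed in at most $(\ell/\delta)^q/q!$ ways. Hence
$$M^\delta_{xy}\le\delta^{\operatorname{cost}_u(x,y)}\sum_{q\ge0}C^{k+q}\ell^q/q!\le\delta^{\operatorname{cost}_u(x,y)}e^{C\ell}.$$
For the lower bound take an optimal route. After erasing loops, it makes $q_i<|A|$ moves within the $i$-th sojourn. These can be placed in at least $c(t_i/\delta)^{q_i}$ ways, which gives the first estimate.

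For the second, compare each one-step matrix $M^\delta(v,v+\delta)$ with $M(v,v+\delta)$. They differ by $O(\delta^2)$ if the step contains no jump, and by $O(\delta)$ if it contains one. Rounding $r$ and $t$ introduces two factors equal to a projection plus $O(\delta)$. Telescoping, with the bounds used in (a), gives a total error at most $C^{k+1}\ell\delta$. ∎

#### Lanes

Fix a letter $o$. To each word $u$ beginning and ending with $o$, associate the relation
$$R(u)=\{(x,y)\in A_o\times A_o:\operatorname{cost}_u(x,y)=0\}.$$
We compose relations from left to right, so $R(uv)=R(u)R(v)$. These relations form a finite semigroup $\mathcal S$. By irreducibility, every pair in $A_o\times A_o$ belongs to one of them.

The next lemma is a form of the transition class structure of [1, 2]. We include a direct proof.

**Lemma 3.** *There are $m\ge1$, disjoint sets $U_1,\dots,U_m$, disjoint sets $V_1,\dots,V_m$, and states $z_i\in U_i\cap V_i$, with $V_i\cap U_j=\varnothing$ for $i\ne j$, such that the following holds. For a permutation $h$ of $\{1,\dots,m\}$, put $E_h=\bigcup_iU_i\times V_{h(i)}$. Then $E:=E_{\rm id}$ belongs to $\mathcal S$, and for each $G\in\mathcal S$ the relation $EGE$ is either empty or equal to some $E_h$.*

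*Proof.* Let $F$ be an idempotent of $\mathcal S$. Call $x$ recurrent if $xFx$, and put two recurrent states in the same class if $xFyFx$. Whenever $xFy$, there is a recurrent $z$ with $xFzFy$. Indeed $F=F^k$ for all $k$, and a long chain repeats a state.

Every element of $\mathcal S$ has an idempotent power, and this power is nonempty if the element contains a pair $(x,x)$. Choose a nonempty idempotent $E$ with the least number $m$ of classes, and choose representatives $z_1,\dots,z_m$. Put $U_i=\{x:xEz_i\}$ and $V_i=\{y:z_iEy\}$, so that $E=\bigcup_iU_i\times V_i$. Write $i\,\bar G\,j$ if $z_i\,EGE\,z_j$. Then
$$EGE=\bigcup_{i\bar Gj}U_i\times V_j,\qquad\overline{GEG'}=\bar G\,\bar G'.$$

We claim that $\bar F$ is the identity for every nonempty idempotent $F=EFE$. Since $F=FEF$, each class of $F$ contains some $z_i$. By minimality of $m$, all the $z_i$ are $F$-recurrent and lie in different classes. Suppose that $z_iFz_j$ with $i\ne j$, and take $G\ni(z_j,z_i)$. Then $FGF$ contains $\{z_i,z_j\}^2$, and so does its idempotent power. That power puts $z_i$ and $z_j$ in one class, which we have just excluded. This proves the claim. Taking $F=E$ gives $V_i\cap U_j=\varnothing$ for $i\ne j$.

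Now suppose that $i\,\bar G\,j$, and take $G'\ni(z_j,z_i)$. The relation $EGEG'E$ contains $(z_i,z_i)$. By the claim, some power of $\bar G\bar G'$ is the identity. A relation on a finite set that has a right inverse is a permutation, so $\bar G$ is one.

Finally, if $y\in V_i\cap V_j$ and $G\ni(y,z_1)$, then $i\,\bar G\,1$ and $j\,\bar G\,1$, so $i=j$. The sets $U_i$ are disjoint by the symmetric argument. ∎

Let $\mathcal W_h=\{u:R(u)=E_h\}$. Since $E_hE_{h'}=E_{h'h}$, the permutations $h$ with $h(1)=1$ and $\mathcal W_h\ne\varnothing$ form a group $H$. Define
$$d(i,j)=\min_{u\in\mathcal W_{\rm id}}\operatorname{cost}_u(z_i,z_j). \tag{3.4}$$
This is a switching cost on $\{1,\dots,m\}$, because $\mathcal W_{\rm id}$ is closed under concatenation. For $h\in H$ and $u\in\mathcal W_h$ we have
$$\operatorname{cost}_u(z_i,z_{h(j)})\ge d(i,j),\qquad d(h(i),h(j))=d(i,j). \tag{3.5}$$
To get the inequality, append a word of $\mathcal W_{h^{-1}}$. Applying it to $uv$ with $v\in\mathcal W_{\rm id}$ gives $d(i,j)\le d(h(i),h(j))$. Equality follows by using $h^{-1}$.

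Concatenate minimizers of (3.4) for all pairs $(i,j)$, and add a word of $\mathcal W_{\rm id}$ at each end. The resulting word $w$ satisfies
$$R(w)=E,\qquad\operatorname{cost}_w(x,y)\le d(i,j)\quad\text{for }x\in U_i,\ y\in V_j. \tag{3.6}$$

Fix an allowed path from $z_1$ to $z_1$ with word $w$, and extend $X$ to negative times. Call an integer interval $[k-1,k]$ a *marker* if $X$ follows this path on it, staying at least $\varepsilon_0$ in each successive state. We choose $\varepsilon_0>0$ so that markers have positive probability. Let $\dots<\tau_0\le0<\tau_1<\cdots$ be their right endpoints. The $k$-th *piece* $\omega_k$ is the path of $X$ on $[\tau_{k-1},\tau_k]$, shifted to start at time zero.

Let $\mathbf P$ be the law of $X$ conditioned on $\tau_0=0$, and put $\bar\tau=\mathbf E\tau_1$. Under $\mathbf P$ the pieces are i.i.d., by the strong Markov property. Under the stationary law, the sequence of pieces has density $(\tau_1-\tau_0)/\bar\tau$ with respect to its law under $\mathbf P$.

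Write $M_k,M_k^\delta,\ell_k,u_k$ for the matrices, the quantity $\ell$ and the word of piece $k$. We have
$$\mathbf Ee^{c\ell_1}<\infty. \tag{3.7}$$
Indeed, the density of $k$ jump times of $\xi$ in $[0,1]$ is at most $C^{k+1}$. The Dirichlet integral of $\prod_{i=0}^kt_i^{-1/2}$ decays faster than exponentially in $k$, so $\mathbb E_xe^{\ell(0,1)/2}\le C$ for every initial state $x$. Since $\ell$ is subadditive, $\mathbf P(\ell_1>x)\le\mathbf P(\tau_1>q)+e^{-x/2}C^q$ for every integer $q$. As $\tau_1$ has a geometric tail, taking $q$ to be a small multiple of $x$ proves (3.7).

Each piece ends with a marker, so $u_k=v_kw$ for some word $v_k$. By Lemma 3, $R(wu_k)=E_{\rho_k}$ for a permutation $\rho_k$. The piece itself joins $z_1$ to $z_1$, so $\rho_k\in H$. Every element of $H$ occurs with positive probability. A single marker gives the identity, and a loop with word in $\mathcal W_h$ followed by a marker gives $h\ne{\rm id}$.

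Put $\Pi_k=\rho_k\cdots\rho_1$ and $\Pi_0={\rm id}$. We say that *lane $j$* occupies the set $V_{\Pi_kj}$ at time $\tau_k$. An allowed path compatible with $\xi$ cannot change lane. The true path is in lane $1$.

**Lemma 4.** *There are probability row vectors $\phi_k^i$, supported on $V_i$ and bounded below there by $c$, and numbers $|g_k(i)|\le C\ell_k$, such that*
$$\phi_{k-1}^iM_k=e^{g_k(i)}\phi_k^{\rho_ki}.$$
*The sums $S_j(n)=\sum_{k=1}^ng_k(\Pi_{k-1}j)$ satisfy*
$$|S_j(n)-n\lambda_j-N_j(n)|\le C,\qquad\lambda_j=\frac1{|H|}\sum_{h\in H}\mathbf Eg_1(hj), \tag{3.8}$$
*where $N_j$ is a $\mathbf P$-martingale starting at zero whose $k$-th increment is bounded by $C\ell_k$.*

*The sequences $N_j(n)$, $\tilde N_j(n)$ and $\tau_n-\tau_0-n\bar\tau$ jointly satisfy the invariance principle, with the same limit under $\mathbf P$ and under the stationary law. If the limiting variance of $N_i-N_j$ is zero, then $N_i=N_j$ almost surely.*

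*Proof.* By Lemma 2(b), $M_k$ sends a nonnegative vector with support $V_i$ to one with support $V_{\rho_ki}$. Its last factor is the matrix of a marker, which consists of blocks $U_j\times V_j$ with entries in $[c,C]$.

Nonnegative matrices do not expand Hilbert's projective metric. By Birkhoff's theorem [18, Ch. 3], such blocks contract it by a fixed factor $\theta<1$, and their images have bounded ratios of entries. Iterating from the remote past therefore defines $\phi_k^i$ and $g_k(i)$ as fixed functions of $(\omega_k,\omega_{k-1},\dots)$. Changing the pieces with index at most $k-q$, $q\ge1$, changes $g_k(i)$ by at most $C\theta^q$. The bound on $g_k(i)$ follows from Lemma 2(b).

Let $\mathcal F_k=\sigma(\omega_l:l\le k)$. The random walk $\Pi_k$ approaches the uniform law on $H$ exponentially fast. Use this during the first $q/2$ steps after $k$, and the loss of memory above during the remaining steps. This gives
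$$\big|\mathbf E[g_{k+q}(\Pi_{k+q-1}j)\mid\mathcal F_k]-\lambda_j\big|\le Ce^{-cq}.$$
Let $r_k$ be the sum over $q\ge1$ of the differences inside the absolute value. Then $|r_k|\le C$, and $N_j(n)=S_j(n)-n\lambda_j+r_n-r_0$ is the required martingale.

The martingale invariance principle [14] applies when the conditional covariances converge almost surely in Cesàro mean to a constant and the conditional third moments are bounded. The second condition follows from (3.7). For the first, start $\Pi_0$ uniformly in $H$, independently of the pieces. The joint increments are then stationary and ergodic, and the ergodic theorem applies. Its conclusion persists on the event $\Pi_0={\rm id}$, which has positive probability.

Passing to the stationary law of $X$ only reweights $\omega_1$, so the same argument applies to the increments with $k\ge2$. Finally, the limiting variance of $N_i-N_j$ is the mean square of one stationary increment, which proves the last assertion. ∎

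Put $\lambda=\max_j\lambda_j$ and $I=\{j:\lambda_j=\lambda\}$. Let $K_n$ be the largest of $\log(2n)$, the numbers $\ell_1,\dots,\ell_n$, and the increments
$$(S_j-S_i)(l)-(S_j-S_i)(k),\qquad0\le k<l\le n,\quad i\in I,\quad j\notin I,$$
for both generators. Then
$$\mathbf P(K_n>x)\le Cne^{-cx}. \tag{3.9}$$
To see this, note that $\lambda_j<\lambda_i$. By (3.7), for small $c$ the sequence $\exp\{c(N_j(l)-N_i(l)+l(\lambda_j-\lambda_i))\}$ is a supermartingale. Apply the maximal inequality from each starting time $k$, and take a union bound. In particular $K_n=O(\log n)$ almost surely.

We now define the remaining objects of Theorem 1. Put $s=(\lambda-\tilde\lambda)/\bar\tau$ and
$$J=\tilde I,\qquad G_j(n)=\tilde N_j(n)-N_1(n)+s(\tau_n-\tau_0-n\bar\tau)\quad(j\in J). \tag{3.10}$$
The Brownian motion $B$ is the limit in law of $t\mapsto r^{-1/2}G(\lfloor rt/\bar\tau\rfloor)$ as $r\to\infty$.

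The unsampled likelihood is that of the best lane:
$$\max_jS_j(n)\le\log\|M(\tau_0,\tau_n)\|\le\max_jS_j(n)+C\ell_1. \tag{3.11}$$
The lower bound follows from $\phi_0^j\le\mathbf 1^{\mathsf T}$. The upper bound follows from $\mathbf 1^{\mathsf T}M_1\le e^{C\ell_1}\sum_j\phi_1^j$.

The next lemma is where the two generators play different roles.

**Lemma 5.** *For the true generator $L$, we have $1\in I$ and $N_j=N_1$ for all $j\in I$.*

*Proof.* Under $\mathbf P$ the chain starts at $z_1$. At integer times $k$, the quotient $\|M(0,k)\|/(M(0,k)\mathbf 1)(z_1)$ is a sum of likelihood ratios against the true law of $\xi$. It is a nonnegative supermartingale in the filtration of $\xi$, hence almost surely bounded.

At $k=\tau_n$ its denominator is at most $Ce^{S_1(n)}$. By (3.11), $\sup_n(S_j(n)-S_1(n))<\infty$ almost surely, so $\lambda_j\le\lambda_1$. If equality holds, the central limit theorem forces the limiting variance of $N_j-N_1$ to vanish. ∎

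#### The sampled likelihood

For $\sigma\in I^n$ let $d(\sigma)=\sum_{k<n}d(\sigma_k,\sigma_{k+1})$, and put
$$\Phi_n(a)=\max_{\sigma\in I^n}\Big\{\sum_{k=1}^n\big(N_{\sigma_k}(k)-N_{\sigma_k}(k-1)\big)-a\,d(\sigma)\Big\}.$$
By the triangle inequality, this is $\Psi_n(a,\cdot)$ evaluated at the step function $(N_j(\lfloor t\rfloor))_{j\in I}$. The following pathwise estimate is the main step of the proof.

**Proposition 1.** *There is $C_0$ such that, for all small $\delta$, all grids and all $n$, on the event $C_0K_n<\Gamma$,*
$$\Phi_n(\Gamma+C_0K_n)-C_0K_n\ \le\ \log\|M^\delta(\tau_0,\tau_n)\|-n\lambda\ \le\ \Phi_n(\Gamma-C_0K_n)+C_0K_n .$$

*Proof.* Write $K=K_n\ge1$. We take $C_0$ large compared with the constants $C$ below, which do not depend on it. Lemma 2(c) applies to each piece, because $\xi$ is constant for a time $\varepsilon_0$ before the piece starts. Thus
$$M_k^\delta(x,y)=\delta^{\operatorname{cost}_{u_k}(x,y)}e^{O(K)}.$$
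When the cost is zero, $M_k^\delta(x,y)/M_k(x,y)$ is within $\delta e^{CK}\le1/(2n)$ of one. In a product of at most $n$ such entries, replacing $M_k^\delta$ by $M_k$ therefore changes the value by a factor between $1/2$ and $2$.

*Lower bound.* We have
$$\phi_{k-1}^iM_k^\delta\ge\Big(1-\frac1{2n}\Big)e^{g_k(i)}\phi_k^{\rho_ki},\qquad\phi_{k-1}^iM_k^\delta\ge e^{-CK}\delta^{d(i,j)}e^{g_k(j)}\phi_k^{\rho_kj}.$$
For the second inequality, follow an allowed path with word $v_k$ from $V_i$ to $U_{\rho_ki}$. By (3.5) and (3.6), every state of $V_{\rho_kj}$ can then be reached along $w$ at cost at most $d(i,j)$.

Given $\sigma\in I^n$, start from $\phi_0^{\sigma_1}$. Use the second inequality at the steps where $\sigma$ changes, and the first at all other steps. There are at most $d(\sigma)$ changes. Applying (3.8) on each interval where $\sigma$ is constant gives the lower bound.

*Upper bound.* Expand
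$$\|M^\delta(\tau_0,\tau_n)\|=\sum_{x_0,\dots,x_n\in A_o}\ \prod_{k=1}^nM_k^\delta(x_{k-1},x_k).$$
For a term of this sum, let $F$ be the set of $k$ with $\operatorname{cost}_{u_k}(x_{k-1},x_k)\ge1$, and put $q=|F|$. The complement of $F$ consists of at most $q+1$ maximal intervals, which we call runs.

A run $\{k,\dots,l\}$ has a unique lane $j$, with $x_r\in V_{\Pi_rj}$ for $k\le r\le l$. Summing its unsampled weights over $x_{k-1},\dots,x_l$ gives at most
$$\exp\big(S_j(l)-S_j(k-1)+CK\big). \tag{3.12}$$

Consider two successive runs. Suppose that the first ends at $l$ in lane $i$, and the second starts at $k$ in lane $j$. There is an allowed path with word $w$ from $z_{\Pi_li}$ to $x_l$. Since $R(u_k)=R(v_k)E$, there is also one with word $u_k$ from $x_{k-1}$ to $z_{\Pi_kj}$. The word $wu_{l+1}\cdots u_k$ lies in $\mathcal W_h$ with $h=\Pi_k\Pi_l^{-1}$. By (3.5), the pieces strictly between the two runs have total cost at least $d(i,j)$.

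Fix $F$ and the lanes of the runs, and define $\sigma\in I^n$ as follows. On a run whose lane belongs to $I$, use that lane. Elsewhere use the most recent such lane, or the first one if there is none before. If there is no such run, take $\sigma$ constant. By the triangle inequality, the total cost of the term is at least $\max(q,d(\sigma))$.

In (3.12), replacing a lane outside $I$ by the value of $\sigma$ costs at most $K$, by the definition of $K$. Inserting the missing increments $\lambda+N_{\sigma_k}(k)-N_{\sigma_k}(k-1)$ for $k\in F$ costs at most $CKq$. At most $q+1$ of the variables $x_k$ have not yet been summed. By (3.8), the terms with the given $F$ and lanes therefore contribute at most
$$\exp\Big(n\lambda+\sum_{k=1}^n\big(N_{\sigma_k}(k)-N_{\sigma_k}(k-1)\big)+CK(q+1)-\Gamma\max(q,d(\sigma))\Big).$$
Now
$$\Gamma\max(q,d(\sigma))\ge C_0Kq+(\Gamma-C_0K)\,d(\sigma).$$
For a given $q$ there are at most $n^qm^{q+1}\le e^{CK(q+1)}$ choices of $F$ and of the lanes. Hence the whole sum is at most
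$$e^{n\lambda+\Phi_n(\Gamma-C_0K)}\sum_{q\ge0}e^{CK(q+1)-C_0Kq}.$$
For large $C_0$ the series is at most $e^{C_0K}$. ∎

**Lemma 6.** *The map $(a,f)\mapsto\Psi_T(a,f)$ is continuous, for the uniform norm, wherever $0<a<\infty$ and $f$ has finite $3$-variation. For such $f$ it equals $\Psi_T(\infty,f)$ when $a$ is large. Moreover, for fixed $a,T>0$ and $n=\lfloor T\Gamma^2/\bar\tau\rfloor$, the variables $\Phi_n(a\Gamma)/\Gamma$ are bounded in $L^2(\mathbf P)$.*

*Proof.* Every switch costs at least $a$, and $|x|\le a+|x|^3/a^2$. Hence
$$|\Psi_T(a,f)|\le a+a^{-2}\sum_j\|f_j\|^3_{3\text{-var}}. \tag{3.13}$$
So $\Psi_T(\cdot,f)$ is finite and convex, hence continuous. If $\|f-g\|_\infty\le\varepsilon<a/2$, then
$$\Psi_T(a+2\varepsilon,f)-2\varepsilon\le\Psi_T(a,g)\le\Psi_T(a-2\varepsilon,f)+2\varepsilon,$$
which gives joint continuity. For $a>1$, a choice with at least one switch has value at most $\Psi_T(1,f)-(a-1)$. This proves the second assertion.

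Lépingle's inequality [17] bounds the $L^6$ norm of the $3$-variation of a martingale by a constant times the $L^6$ norm of its maximum. With Burkholder's inequality and (3.7), it gives $\mathbf E\|N_j\|^6_{3\text{-var},[0,n]}\le Cn^3$. Now use (3.13). ∎

*Proof of Theorem 1.* **The limits.** Define $\nu=\nu(t)$ by $\tau_\nu\le t<\tau_{\nu+1}$, and let $K=K_{\nu+1}$. Almost surely $\nu/t\to1/\bar\tau$ and $K=O(\log t)$. Submultiplicativity and Lemma 2(a) give
$$e^{-CK}\|M(\tau_0,\tau_{\nu+1})\|\le\|M(0,t)\|\le e^{CK}\|M(\tau_1,\tau_\nu)\|, \tag{3.14}$$
and the same holds for $M^\delta$. The proofs of (3.11) and Proposition 1 apply equally to products starting with the second piece. In particular,
$$\log\|M(0,t)\|=\nu\lambda+\max_{j\in I}N_j(\nu)+O(K). \tag{3.15}$$
By (3.3), $\Lambda_t/t\to s$ almost surely.

For fixed $\delta$ the sampled chain has a positive transition matrix. By the subadditive ergodic theorem, $(n\delta)^{-1}\log\|M^\delta(0,n\delta)\|$ converges almost surely to a finite constant, which we write as $\lambda^\delta/\bar\tau$. Lemma 1 with $k=1$ and the Borel–Cantelli lemma give $Q_n^\delta=\Lambda_n^\delta+O(\log n)$ almost surely. Thus $s^\delta$ exists, and
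$$\bar\tau(s-s^\delta)=(\tilde\lambda^\delta-\tilde\lambda)-(\lambda^\delta-\lambda). \tag{3.16}$$
Since $\mathbb E\exp(\Lambda_n^\delta-\Lambda_{n\delta})=1$, Markov's inequality gives $s^\delta\le s$.

**Reduction to a finite window.** Let $P$ and $P'$ be the sampled matrices of two adjacent blocks of pieces. For small $\delta$ the last factor of $P$ is $D_oe^{\delta L}D_o$. This matrix is substochastic, and its entries on $A_o\times A_o$ are at least $\delta^C$. Therefore
$$\delta^C\|P\|\|P'\|\le\|PP'\|\le\|P\|\|P'\|.$$
Put $Z_n=\log\|M^\delta(\tau_0,\tau_n)\|-n\lambda$. Its infimum and supremum over grids depend only on $\omega_1,\dots,\omega_n$. The strong law of large numbers, applied to successive blocks of $n$ pieces, yields
$$\mathbf E\inf_{\rm grids}Z_n-C\Gamma\le n(\lambda^\delta-\lambda)\le\mathbf E\sup_{\rm grids}Z_n. \tag{3.17}$$
Lemma 2(a) gives $|Z_n|\le C\Gamma(\ell_1+\dots+\ell_n)$. By (3.9) and the Cauchy–Schwarz inequality, for $0<\varepsilon<1$,
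$$\mathbf E\Big[\sup_{\rm grids}|Z_n|\,;\ C_0K_n\ge\varepsilon\Gamma\Big]\le C\Gamma n^{3/2}\delta^{c\varepsilon}. \tag{3.18}$$
The same bound holds with $N_j(n)$ in place of $Z_n$.

**The polynomial case.** Suppose that the martingales $N_j$, $j\in I$, coincide. Then $\Phi_n(a)=N_j(n)$ has mean zero. Take $\varepsilon=1/2$ and $n=\lfloor\delta^{-\beta}\rfloor$, with $\beta>0$ so small that the right side of (3.18) is $O(\Gamma)$. Proposition 1 and (3.17) give
$$|\lambda^\delta-\lambda|\le C\Gamma\delta^\beta. \tag{3.19}$$
By Lemma 5 this always applies to $L$. By Lemma 4 it applies to $\tilde L$ when the coordinates of $B$ coincide. With (3.16), this proves assertion 1.

**The constant.** We now work with $\tilde L$ and take $n=\lfloor T\Gamma^2/\bar\tau\rfloor$. Adding one function to all coordinates of $f$ adds its total increment to $\Psi_T(a,f)$. The term common to all coordinates in (3.10) has mean zero. Lemmas 4 and 6 therefore give
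$$\mathbf E\tilde\Phi_n(a\Gamma)/\Gamma\to\mathbb E\Psi_T(a,B)\qquad(\delta\to0).$$
Use Proposition 1 on the event $C_0K_n<\varepsilon\Gamma$. The complement is negligible by (3.18) and the $L^2$ bound of Lemma 6. Insert the result in (3.17), and let $\delta\to0$ and then $\varepsilon\to0$. With $\kappa_\delta=\Gamma(\tilde\lambda^\delta-\tilde\lambda)/\bar\tau$, we obtain
$$\frac{\mathbb E\Psi_T(1,B)-C}T\le\liminf_{\delta\to0}\kappa_\delta\le\limsup_{\delta\to0}\kappa_\delta\le\frac{\mathbb E\Psi_T(1,B)}T.$$
The constant $C$ does not depend on $T$. Letting $T\to\infty$ shows that $\kappa_\delta$ and $\mathbb E\Psi_T(1,B)/T$ have the same finite limit. By (3.16), and (3.19) for $L$, this proves (3.1).

Choosing the best coordinate on each successive interval of length $T$ gives
$$\kappa\ge\frac{\sqrt T\,\mathbb E\max_jB_j(1)-\max d}{T}.$$
Unless the coordinates coincide, $\mathbb E\max_jB_j(1)>0$. Taking $T$ large proves assertion 2.

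**Two lanes.** Let $\Delta=B_i-B_j$, $v=\operatorname{Var}\Delta(1)$ and $\bar d=d(i,j)+d(j,i)$. Up to an error at most $\bar d$, the quantity $\Psi_T(1,B)-B_j(T)$ is the supremum of $\sum_l(\Delta(t_l)-\Delta(r_l)-\bar d)$ over families of disjoint intervals $[r_l,t_l]\subset[0,T]$.

Let $Z=\Delta+P^--P^+$ be the reflection of $\Delta$ in $[0,\bar d]$, started at $0$. Here $P^-$ increases only when $Z=0$, and $P^+$ only when $Z=\bar d$. Each summand is at most $P^+(t_l)-P^+(r_l)$. Equality holds on intervals that go from $0$ to $\bar d$ without returning to $0$. The maximal intervals of this kind carry all the increase of $P^+$, so the supremum equals $P^+(T)$. Itô's formula gives $\mathbb EZ(T)^2=vT-2\bar d\,\mathbb EP^+(T)$, and (3.2) follows. ∎

**Remark 1.** Suppose that some fibre of $\pi$ is a single state, or more generally is strongly connected by its internal jumps. Taking it as $A_o$ gives $m=1$, so the error is polynomial. This explains why the effect is absent in [5]. We do not determine the best exponent $\alpha$.

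### 3.3 Central limit theorem

**Theorem 2.** *Under the assumptions of Section 3.1, with $J,d,B$ as in Theorem 1,*
$$\frac{\Lambda_t-st}{\sqrt t}\ \Longrightarrow\ -\max_{j\in J}B_j(1).$$
*This limit is normal, possibly with variance zero, if and only if the coordinates of $B$ coincide.*

*If $t=n\delta\to\infty$ and $\log(1/\delta)/\sqrt t\to a\in(0,\infty]$, then*
$$\frac{Q_n^\delta-st}{\sqrt t}\ \Longrightarrow\ -\Psi_1(a,B).$$

*Proof.* Keep $\nu$ and $K$ as in (3.14), and note that $|t-(\tau_\nu-\tau_0)|\le2K$. By (3.3), (3.15) and Lemma 5,
$$\Lambda_t-st=-\max_{j\in J}G_j(\nu)+O(K).$$
Since $\nu\bar\tau/t\to1$, the process $r\mapsto t^{-1/2}G(\lfloor r\nu\rfloor)$ converges in law to $B$ on $[0,1]$. This gives the first limit.

Suppose that the coordinates do not coincide, and let $\sigma^2=\max_j\operatorname{Var}B_j(1)>0$. On the positive half-line, the tail of $\max_jB_j(1)$ lies between $1$ and $|J|$ times that of $\mathcal N(0,\sigma^2)$. The only normal law with this property is $\mathcal N(0,\sigma^2)$. But the maximum has positive mean, so it is not normal. The converse is clear.

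We turn to the waiting times. With probability tending to one, $\xi$ has sojourns of length at least $2$ in two different letters before time $t$. The sampled pattern is then nonconstant and contains $\lfloor1/\delta\rfloor$ equal consecutive letters. It cannot have a period of at most $\lfloor1/\delta\rfloor$, so Lemma 1 applies with $k=\lfloor1/\delta\rfloor$. Hence $|Q_n^\delta-\Lambda_n^\delta|\le4\log t$ with probability tending to one.

Since $K=o(\Gamma)$, we may apply Proposition 1 to both sides of the sampled form of (3.14). Adding or removing an end piece changes $\Phi$ by at most $CK$. With Lemma 5, this gives
$$\Psi_\nu(\Gamma+CK,G)-CK\le st-\Lambda_n^\delta\le\Psi_\nu(\Gamma-CK,G)+CK,$$
where $G$ is viewed as a step function. For finite $a$, divide by $\sqrt t$ and use Lemma 6. For $a=\infty$, bound below by $\Psi_\nu(\infty,G)-CK$ and above by $\Psi_\nu(a'\sqrt t,G)+CK$. Then let $t\to\infty$ and $a'\to\infty$, using Lemma 6 again. ∎

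Theorems 1 and 2 together give a criterion that does not mention lanes.

**Corollary 1.** *Under the assumptions of Section 3.1, the following are equivalent:*

1. *$s-s^\delta=o(1/\log(1/\delta))$;*
2. *$s-s^\delta=O(\delta^\alpha)$ for some $\alpha>0$;*
3. *$(\Lambda_t-st)/\sqrt t$ converges to a normal law, possibly with variance zero.*

## 4 Entropy production in a shell game

The logarithmic case requires two lanes with equal growth rates, which might seem exceptional. However, (3.8) shows that lanes in the same orbit of $H$ have equal growth rates for every choice of the jump rates. We use this to build a stable example.

A ball lies under one of three cups, indexed by $\mathbb Z_3$. Move $k\in\mathbb Z_3$ exchanges the two cups other than $k$. The observer sees the moves, through a counter, but does not see the ball.

Formally, let $\{0,a_0,a_1,a_2\}$ be the group $\mathbb Z_2^2$, and put $A=\mathbb Z_2^2\times\mathbb Z_3$ and $\pi(g,i)=g$. The allowed jumps are
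$$(g,i)\longrightarrow(g+a_k,\ 2k-i),\qquad k\in\mathbb Z_3.$$
This move displaces the ball by $i-k$ modulo $3$. Give it rate $p>0$ if the displacement is $+1$, and rate $q>0$ otherwise. Let $Y$ be the time reversal of $X$, so that $s$ is the entropy production of the observed process.

**Theorem 3.** *For $p\ne q$,*
$$s=\frac{p-q}2\log\frac pq,\qquad s-s^\delta\sim\frac{q(5p+q)}{4(p+2q)}\cdot\frac{\log^2(p/q)}{\log(1/\delta)}\quad(\delta\to0).$$
*Moreover, $\kappa>0$ for every chain on this graph whose $36$ rates are close enough to these, with $Y$ its time reversal.*

*Proof.* Each move is an involution, so the graph is symmetric. The three different moves, made in succession, restore $g$ and act on the cups as the middle move does. Closed paths of the counter therefore induce all permutations of the cups, and the chain is irreducible. The total rates into and out of each state both equal $p+2q$, so $\mu$ is uniform. The reversed chain gives rate $p$ to the displacement $-1$ and rate $q$ to the others.

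Each observed path has exactly one lift from each initial cup. Thus $m=3$, the lanes are these three lifts, and $H$ consists of the identity and the exchange of lanes $2$ and $3$.

Next we compute $d$. The word $0\,a_i\,0$ induces the identity. The two moves other than $i$, made in either order, lead from $(a_i,i)$ to $(0,i+1)$ and to $(0,i-1)$. So the routes $(0,i),(a_i,i),(0,i\pm1)$ have cost one, and $d=1$ off the diagonal.

Put $\theta=\log(p/q)$. Apart from a term common to all lanes and to both generators, $S_j$ is $\theta$ times the number of displacements $+1$ in lane $j$. Likewise $\tilde S_j$ is $\theta$ times the number of displacements $-1$.

In lane $1$, the displacements $1,0,-1$ occur as independent Poisson processes with rates $p,q,q$. At each move exactly one lane has displacement $-1$. Omitting the common term, the growth rates per unit time are therefore
$$S_1:\ \theta p,\qquad\tilde S_1:\ \theta q,\qquad\tilde S_2,\tilde S_3:\ \theta\,\frac{p+q}2.$$
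Since $\theta(p-q)>0$, we have $J=\{2,3\}$. By Lemma 5, $s=\theta(p-q)/2$.

Let $\epsilon=\pm1$ be the position of lane $2$ relative to the ball. It changes sign at every move. If the ball is displaced by $x$, lanes $2$ and $3$ are displaced by $x+\epsilon$ and $x-\epsilon$. So $\tilde S_2-\tilde S_3$ changes by $\theta\epsilon\chi$, where $\chi=1,-1,0$ for $x=1,0,-1$. The variables $\chi$ are i.i.d., and their means cancel in the alternating sum up to a bounded term. Hence
$$\operatorname{Var}(B_2(1)-B_3(1))=(p+2q)\,\theta^2\operatorname{Var}\chi=\theta^2\,\frac{q(5p+q)}{p+2q}.$$
Formula (3.2) gives the stated constant.

For general positive rates on the same graph, the lanes, $H$ and $d$ are unchanged, and $\tilde\lambda_2=\tilde\lambda_3$ by (3.8). The $\tilde S_j$ are additive functionals of the irreducible $24$-state chain $(X,\epsilon)$. Their growth rates and asymptotic covariances depend continuously on the jump rates. The strict inequalities $\tilde\lambda_2>\tilde\lambda_1$ and $\operatorname{Var}(B_2(1)-B_3(1))>0$ therefore persist nearby. ∎

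**Remark 2.** For $p=2$ and $q=1$ we get $\kappa/s=\frac{11}8\log2\approx0.95$. The leading term of the relative error is then one percent when $\log(1/\delta)\approx95$, which is the figure quoted in the introduction. If the ball were visible, the same pair of chains would have $m=1$ and a polynomially small error.

## References

[1] M. Allahbakhshi, S. Hong, U. Jung, *Structure of transition classes for factor codes on shifts of finite type*, Ergodic Theory Dynam. Systems **35** (2015).

[2] M. Allahbakhshi, A. Quas, *Class degree and relative maximal entropy*, Trans. Amer. Math. Soc. **365** (2013).

[3] M. T. Bauer, U. Seifert, J. van der Meer, *Stroboscopic measurements in Markov networks: exact generator reconstruction vs. thermodynamic inference*, arXiv:2412.15642.

[4] T. Benoist, N. Cuneo, V. Jakšić, C.-A. Pillet, *On entropy production of repeated quantum measurements II. Examples*, arXiv:2012.03885.

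[5] J.-R. Chazottes, C. Giardinà, F. Redig, *Relative entropy and waiting times for continuous-time Markov processes*, arXiv:math/0512386.

[6] F. A. Cisneros, N. Fakhri, J. M. Horowitz, *Dissipative timescales from coarse-graining irreversibility*, arXiv:2305.16197.

[7] O. Collin, G. Giacomin, R. L. Greenblatt, Y. Hu, *On the Lyapunov exponent for the random field Ising transfer matrix, in the critical case*, arXiv:2501.08797.

[8] G. Cristadoro, M. Degli Esposti, V. Jakšić, R. Raquépas, *On a waiting-time result of Kontoyiannis: mixing or decoupling?*, arXiv:2209.09717.

[9] J. De Moor, C. Sadel, H. Schulz-Baldes, *Scaling of the Lyapunov exponent at a balanced hyperbolic critical point*, arXiv:2411.11063.

[10] B. Derrida, H. J. Hilhorst, *Singular behaviour of certain infinite products of random 2×2 matrices*, J. Phys. A **16** (1983). (An early study of the matrix products treated in [7, 13].)

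[11] D. S. Fisher, P. Le Doussal, C. Monthus, *Nonequilibrium dynamics of random field Ising spin chains: exact results via real space renormalization group*, Phys. Rev. E **64** (2001).

[12] J. H. Fritz, B. Ertel, U. Seifert, *Entropy estimation for partially accessible Markov networks based on imperfect observations: role of finite resolution and finite statistics*, arXiv:2412.04102.

[13] G. Giacomin, R. L. Greenblatt, *Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case*, arXiv:2105.00018.

[14] P. Hall, C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[15] H. Hennion, *Limit theorems for products of positive random matrices*, Ann. Probab. **25** (1997).

[16] I. Kontoyiannis, *Asymptotic recurrence and waiting times for stationary processes*, J. Theoret. Probab. **11** (1998).

[17] D. Lépingle, *La variation d'ordre p des semi-martingales*, Z. Wahrsch. Verw. Gebiete **36** (1976).

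[18] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed., Springer, 1981.

[19] E. H. Y. Tall, *Log-Hölder continuity at zero Lyapunov gap for finite state Markov GL(2)-cocycles*, arXiv:2608.22157.
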